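# How Many Infeasible Queries Does It Take to Beat 1/2 in Monotone DR-submodular Maximization?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the maximization of a monotone DR-submodular function over a general convex set $\mathcal K\subseteq[0,1]^d$ when oracle queries inside $\mathcal K$ are cheap and queries outside $\mathcal K$ are rationed. The optimal approximation coefficient is known to be $1/2$ with no infeasible queries and $1-1/e$ with unrestricted queries. We show that the barrier at $1/2$ has a sharp threshold at $\ell(d)=\log d/\log\log d$. With $(1-\delta)\ell(d)$ infeasible gradient queries the optimal coefficient is still $1/2$, while $(1+\delta)\ell(d)$ of them give $1/2+\Omega(\delta^2)$ on every convex set. A constant multiple of $\ell(d)$ gives $1-1/e-\epsilon$. Neither guarantee depends on a smoothness constant. If only function values are available outside $\mathcal K$, the required number of infeasible queries rises to $\tilde\Theta(d)$. We also determine the exact optimal coefficient when queries are confined to a prescribed family of scaled copies of $\mathcal K$.

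## 1 Introduction

Pedramfar, Quinn and Aggarwal (2023) observed that the approximability of monotone DR-submodular maximization depends on where the oracle may be called. The methods that attain $1-1/e$ query points between the origin and the feasible set $\mathcal K$ (Bian et al., 2017; Zhang et al., 2022). The methods that stay inside a general convex set attain $1/2$ (Hassani et al., 2017; Pedramfar et al., 2023). Pedramfar et al. conjectured that this loss is unavoidable, and Pedramfar and Aggarwal (2026) proved the query-complexity form of the conjecture.

In both models an infeasible query is either forbidden or free. Often it is possible but costly. An allocation that falls below a service quota, for example, might be tried a few times by special permission. This suggests the following question.

> *How many infeasible queries are needed to beat $1/2$, and where must they be placed?*

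Earlier results leave a wide range of answers. The hard instances of Pedramfar and Aggarwal (2026) for the coefficient $1/2$ are solved by a single gradient query at the origin (their Proposition 5.16). In the other direction, Frank-Wolfe uses $O(LD^2/\epsilon)$ queries for additive error $\epsilon$, where $L$ is the smoothness constant and $D$ is the diameter. Essentially all of these may be infeasible, and their number is not bounded in terms of the dimension. Table 1 gives our answer. Throughout, $\ell(d):=\log d/\log\log d$.

**Table 1: Monotone DR-submodular maximization over general convex sets.**

| Access outside $\mathcal K$ | Reference | Optimal coefficient |
|---|---|---|
| none | Hassani et al. (2017); Pedramfar and Aggarwal (2026) | $1/2$ |
| $(1-\delta)\ell(d)$ first-order queries | **This paper** | $1/2$ |
| $(1+\delta)\ell(d)$ first-order queries | **This paper** | $\ge 1/2+\delta^2/20000$ |
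| $O_\epsilon(\ell(d))$ first-order queries | **This paper** | $\ge 1-1/e-\epsilon$ |
| $o(d/\log d)$ value queries | **This paper** | $1/2$ |
| $O_\epsilon(d\log d)$ value queries † | **This paper** | $\ge 1-1/e-\epsilon$ |
| the sets $\tau\mathcal K$, $\tau\in\Lambda$ | **This paper** | $\alpha(\Lambda)$, see (3) |
| unrestricted | Bian et al. (2017); Pedramfar and Aggarwal (2026) | $1-1/e$ |

*Every row allows polynomially many first-order queries inside $\mathcal K$. The parameters $\delta,\epsilon,\Lambda$ are fixed and $d\to\infty$. † This row needs a known smoothness bound, but the count does not depend on it.*

The *technical novelties* are as follows.

(i) We represent the value of the optimum as a distribution on $d^{1+o(1)}$ cells. For any convex set, each infeasible query then either certifies a short Frank-Wolfe step or removes $\Omega(\log\log d)$ nats of entropy.

(ii) We split this distribution into two halves, one of which can be learned from feasible queries. Charging infeasible queries only to the other half gives the leading constant $1$.

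(iii) We construct objectives with a hidden chain of coordinate sets. A batch of infeasible queries exposes one more set of the chain, while feasible queries expose nothing, however adaptively they are chosen.

The main contributions are these.

**1.** We locate the number of infeasible first-order queries needed to beat $1/2$, including its leading constant. We also show that the whole gap to $1-1/e$ can be closed, up to $\epsilon$, at the same order.

**2.** We determine the corresponding number of value queries up to logarithmic factors. It is exponentially larger.

**3.** We find the optimal coefficient for every closed set of permitted scales. For instance, access to the origin is worthless in the worst case, while access to $\frac12\mathcal K$ raises the coefficient to exactly $5/9$.

**Related Work:** The closest work is Pedramfar and Aggarwal (2026), which settles the first and last rows of Table 1, also for weakly DR-submodular functions with curvature. Like theirs, our lower bounds use exact agreement with a symmetric function, following Vondrák (2013).

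The use of saturating layers, and the scale $\log d/\log\log d$, come from the adaptivity lower bound of Balkanski and Singer (2018). That bound charges for every round, so it does not apply when feasible queries are free. Algorithms with logarithmically or polylogarithmically many rounds are known for cardinality, matroid and packing constraints (Balkanski et al., 2019; Chekuri and Quanrud, 2019; Ene et al., 2019). Our algorithms handle arbitrary convex sets with a sublogarithmic number of infeasible gradients.

Maximizing entropy subject to accumulated cuts is an idea from boosting (Kivinen and Warmuth, 1999). Lemma 1 is a shifted form of the analysis of Hassani et al. (2017). The value $1-(1+1/m)^{-m}$, which (3) gives for $m$ equally spaced scales, also arises in the local search of Buchbinder and Feldman (2024).

## 2 Background and Notation

Vectors are ordered coordinatewise, and $\vee,\wedge$ denote the coordinatewise maximum and minimum. We write $y(S)=\sum_{a\in S}y_a$, and $|y|$ for the sum of all entries. Logarithms are natural.

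A continuously differentiable $F:[0,1]^d\to\mathbb R_+$ is *monotone* if $\nabla F\ge0$. It is *DR-submodular* if $\nabla F(x)\ge\nabla F(y)$ whenever $x\le y$. For such a function,

$$\langle\nabla F(y),y-x\rangle\le F(y)-F(x)\le\langle\nabla F(x),y-x\rangle\qquad(x\le y).\tag{1}$$

We use the following standard consequences whenever the arguments lie in the cube:

- $F(\lambda x)\ge\lambda F(x)$ for $\lambda\in[0,1]$;
- $F(x\vee y)\le F(x)+F(y)$ and $F(x+y)\le F(x)+F(y)$;
- $\langle\nabla F(x),y\rangle\ge F(y)-F(x)$.

We write $H$ for entropy and $\mathrm{KL}$ for relative entropy. If $P$ maximizes $H$ over a compact convex set of distributions on a finite set, then every $P'$ in that set satisfies (Csiszár, 1975)

$$H(P)-H(P')\ge \mathrm{KL}(P'\|P).\tag{2}$$

A *set of scales* is a closed set $\Lambda\subseteq[0,1]$ containing $1$. Put $\Lambda^+(y)=\min\{\tau\in\Lambda:\tau\ge y\}$ and

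$$\alpha(\Lambda):=1-\exp\Big(-\int_0^1\frac{dy}{1+\Lambda^+(y)-y}\Big)=1-e^{-\operatorname{Leb}(\Lambda)}\prod_{I}\frac1{1+\operatorname{Leb}(I)},\tag{3}$$

where $I$ runs over the components of $[0,1]\setminus\Lambda$. Thus $\alpha(\{1\})=\alpha(\{0,1\})=1/2$ and $\alpha(\{\frac12,1\})=5/9$. Moreover, $\alpha(\Lambda)=1-1/e$ only for $\Lambda=[0,1]$.

## 3 Offline Algorithms and Guarantees

After fixing the model in Section 3.1, we describe two ingredients: an ascent procedure that stays on one scale (Section 3.2) and a representation of the optimum by cells (Section 3.3). The algorithm appears in Section 3.4 and its guarantees in Section 3.5.

### 3.1 Problem Setup

**Assumption 1.** The function $F:[0,1]^d\to\mathbb R_+$ is continuously differentiable, monotone and DR-submodular. The set $\mathcal K\subseteq[0,1]^d$ is non-empty, compact, convex and known to the algorithm.

A *first-order query* at $x$ returns $F(x)$ and $\nabla F(x)$. A *value query* returns $F(x)$. A query is *infeasible* if $x\notin\mathcal K$. The output must be feasible. We count only queries, and convex programs over $\mathcal K$ are taken to be solved exactly.

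Let $z^*$ be a maximizer and $\mathrm{OPT}=F(z^*)$. Put $b_i=\max_{z\in\mathcal K}z_i$. Coordinates with $b_i=0$ are ignored. Averaging one maximizer of each coordinate gives a point $c\in\mathcal K$ with $c\ge b/d\ge z^*/d$. Hence $F(c)\le\mathrm{OPT}\le dF(c)$, and we may assume $F(c)>0$.

For $0<\xi\le1$, apply (1) between $0$ and $(\xi b_i/d)\mathbf e_i\le c$. Together with DR-submodularity, this gives

$$b_i\,\partial_iF(x)\le dF(c)/\xi\qquad\text{for all }x\ge\xi c.\tag{4}$$

### 3.2 Ascent on a Single Scale

**Lemma 1.** Let $x\in t\mathcal K$, $0<\gamma\le1-t$ and $\xi\in(0,1)$. There is a procedure $\mathsf{Ascent}(x,\gamma)$ that makes $\lceil d^4/\xi^4\rceil$ first-order queries, all in $x+\gamma\mathcal K\subseteq(t+\gamma)\mathcal K$, and returns a queried point $x'$ with

$$\mathrm{OPT}-F(x')\le\frac{\mathrm{OPT}-F(x)}{1+\gamma}+2\xi\,\mathrm{OPT}.$$

For $\gamma=1-t$, all these queries are feasible and the bound becomes

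$$F(x')\ge\frac{\mathrm{OPT}}2+\frac{F(x)-t\,\mathrm{OPT}/2}{2-t}-2\xi\,\mathrm{OPT}.\tag{5}$$

To beat $1/2$, it therefore suffices to find $x\in t\mathcal K$ whose value exceeds $t\,\mathrm{OPT}/2$ by a constant fraction of $\mathrm{OPT}$.

### 3.3 Construction of the Cells

Given $\xi\in(0,1)$, define the heights

$$\theta_0=0,\qquad\theta_j=(1+\xi)^{j-1}\,\frac{\xi F(c)}{2d}\quad(1\le j\le J),$$

where $J$ is the least index with $\theta_J\ge dF(c)/\xi$. A *cell* is a pair $a=(i,j)$ with $1\le j\le J$. The number of cells is $N=O(d\,\xi^{-1}\log(d/\xi))$. For $v\ge0$, define a vector $\Delta v$ indexed by cells:

$$(\Delta v)_{(i,j)}=(\theta_j-\theta_{j-1})\,v_i/b_i .$$

Let

$$A^+(x)=\{(i,j):b_i\partial_iF(x)\ge\theta_j\},\qquad A^-(x)=\{(i,j):b_i\partial_iF(x)\ge\theta_j+\theta_1\}.$$

Both sets shrink as $x$ increases. After querying $x$, the algorithm records any set $A_x$ with $A^-(x)\subseteq A_x\subseteq A^+(x)$. The slack is needed only for value oracles.

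The next lemma describes the part of the optimum that has not yet been collected at $x$. It is used only in the analysis.

**Lemma 2.** There are non-negative vectors $y^x$ indexed by cells such that, whenever $\xi c\le x\le x'$,

- (a) $y^{x'}\le y^x\le\Delta z^*$;
- (b) $|y^x|\ge(1-2\xi)\mathrm{OPT}-F(x)$;
- (c) the mass of $y^x$ outside $A_{x'}$ is at most $F(x')-F(x)+2\xi\,\mathrm{OPT}$.

A long probe in a direction $v$ certifies a step that is $W$ times shorter in another direction $v'$, to the extent that $v'\le Wv$.

**Lemma 3.** Let $v,v'\ge0$, $s>0$, $W\ge1$ and $h=s/W$. Suppose that $x$, $w=x+sv$ and $z'\ge x+hv'$ lie in the cube. Then

$$\frac{F(x+hv')-F(x)}h\ge\sum_{a\in A_{z'}}(\Delta v')_a+\sum_{a\in A_w\setminus A_{z'}}\min\{(\Delta v')_a,W(\Delta v)_a\}.$$

In particular, the left side is at least $\sum_{a\in A_w}\min\{(\Delta v')_a,W(\Delta v)_a\}$.

For distributions $P,P'$ on the cells, define the *overlap*

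$$\operatorname{ov}(P',P)=\sum_a\min\{P'_a,WP_a\}.$$

**Lemma 4.** If $W\ge e$, then $\mathrm{KL}(P'\|P)\ge(1-\operatorname{ov}(P',P))(\log W-1)$.

Lemmas 1–4 are proved in Appendix A.

### 3.4 Entropic Frank-Wolfe

Set $W=\lceil\log d/(\log\log d)^2\rceil$, so that

$$W=o(\ell(d)),\qquad\log W=(1-o(1))\log\log d.\tag{6}$$

The algorithm maintains a point $x\in t\mathcal K$ and a compact convex set $\mathcal C$ of candidate descriptions of the optimum. A *leader* is a candidate that maximizes an entropy $\Phi$ over the current $\mathcal C$. A *cut* is a linear inequality added to $\mathcal C$. If $\mathcal C$ is ever empty, the run stops.

Each round probes the leader's direction and makes a cut. If the new leader overlaps the old one, Lemma 3 justifies a step. If it does not, Lemma 4 shows that the entropy has dropped substantially. There are two variants.

**(A) Beating $1/2$.** Given $\delta\in(0,1)$, let $s=\delta/100$, $\xi=s^2/2$, $\mu=\frac12-4s$ and $h=s/W$.

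1. Compute $\bar z=\mathsf{Ascent}(0,1)$ and rescale $F$ so that $F(\bar z)=1/2$. Set $(x,t)=(\xi c,\xi)$ and query $x$. If $F(x)\ge3s$, go to line 4.
2. Let $\mathcal C$ consist of all $(P,Q,v)$ such that $P,Q$ are distributions on the cells, $v\in\mathcal K$ and $\mu(P+Q)\le\Delta v$. Let $\Phi=H(P)+sH(Q)$.
3. Repeat the following round until $W$ steps have been taken.
   - (a) Let $(P,Q,v)$ be a leader and query the probe $w=x+sv$. If $F(w)\ge3s$, set $(x,t)\leftarrow(w,t+s)$ and go to line 4. Otherwise add the cut requiring the first distribution to give $A_w$ mass at least $1-8s$.
   - (b) Let $(P',Q',v')$ be a leader and query the *feasible* point $z'=x+sv'+(1-t-s)\bar z$. If $Q'(A_{z'})<1-9s$, add the cut requiring the second distribution to give $A_{z'}$ mass at least $1-8s$, and repeat (b).
   - (c) If $\operatorname{ov}(P',P)\ge40s$, take the step $(x,t)\leftarrow(x+hv',t+h)$. Otherwise call the round *idle*.
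4. Run $\mathsf{Ascent}(x,1-t)$.

The output is the best feasible point queried, also when the run stops early.

Here $Q$ describes the half of the optimum that is still visible in gradients near $\bar z$. It is corrected by feasible queries, so its entropy can be given the small weight $s$.

**(B) Approaching $1-1/e$.** The input is an accuracy $s\le1/10$ and a target value $M>0$. Rescale $F$ so that $M=1$, and let $\xi=s$ and $h=s/W$.

1. Set $(x,t)=(sc,s)$ and query $x$. If $F(x)\ge1-1/e$, stop. Otherwise put $\mu=1-F(x)-2s>0$.
2. Let $\mathcal C$ consist of all $(P,v)$ such that $P$ is a distribution on the cells, $v\in\mathcal K$ and $\mu P\le\Delta v$. Let $\Phi=H(P)$.
3. Repeat the following round while $t\le1-s$.
   - (a) Let $(P,v)$ be a leader and query $w=x+sv$. If $F(w)-F(x)\ge s$, take the long step $(x,t)\leftarrow(w,t+s)$ and end the round.
   - (b) Add the cut requiring the distribution to give $A_w$ mass at least $(1-F(w)-4s)/\mu$. Let $(P',v')$ be a new leader.
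   - (c) If $\operatorname{ov}(P',P)\ge1-s$, take the step $(x,t)\leftarrow(x+hv',t+h)$ and query $x$. Otherwise call the round *idle*.

When the run stops, the output is $x+(1-t)c\in\mathcal K$.

### 3.5 Approximation Guarantees

**Theorem 1.** Suppose Assumption 1 holds. Fix $\delta\in(0,1)$ and $\epsilon\in(0,1/2)$, and let $d$ be sufficiently large in terms of these. There are deterministic algorithms, each making polynomially many queries in $d$, with the following guarantees.

- **(A)** With at most $(1+\delta)\ell(d)$ infeasible first-order queries, the output has value at least $(\frac12+\frac{\delta^2}{20000})\mathrm{OPT}$.
- **(B)** With $O(\epsilon^{-1}\log(1/\epsilon)\,\ell(d))$ infeasible first-order queries, it has value at least $(1-\frac1e-\epsilon)\mathrm{OPT}$.
- **(C)** If $\nabla F$ is $L$-Lipschitz for a known $L$, the value in (B) is attained with $O(\epsilon^{-1}d\log d)$ value queries in total.
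- **(D)** For any given set of scales $\Lambda$, first-order queries in $\bigcup_{\tau\in\Lambda}\tau\mathcal K$ suffice for value $(\alpha(\Lambda)-\epsilon)\mathrm{OPT}$.

Part (A) is proved in Appendix B and parts (B)–(D) in Appendix C.

## 4 Lower Bounds

Fix a set of scales $\Lambda$. Call a query *free* if its point lies in $\tau\mathcal K$ for some $\tau\in\Lambda$, or dominates a point of $\mathcal K$. In particular, every feasible query is free. A *batch* is a collection of queries, anywhere in the cube, that are all chosen before any of them is answered.

**Theorem 2.** Fix $\Lambda$ and $\delta,\epsilon\in(0,1)$. Consider a randomized algorithm that obeys one of the following budgets.

- **(A)** It makes at most $\exp(d^{\delta/2})$ first-order queries, and those that are not free form at most $(1-\delta)\ell(d)$ batches.
- **(B)** It makes $\exp(o(d))$ free first-order queries, and its other queries are $o(d/\log d)$ value queries.

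Then, for all large $d$, there is an instance satisfying Assumption 1 on which the expected value of the output is at most $(\alpha(\Lambda)+\epsilon)\mathrm{OPT}$. In this instance $\mathcal K=\{z\in[0,1]^d:|z|=k\}$ for an integer $k$, we have $\frac12\le\mathrm{OPT}\le1$, and $\nabla F$ is Lipschitz with a known constant polynomial in $d$.

The proof is in Appendix D.

For $\Lambda=\{1\}$, Theorems 1(A) and 2(A) give the sharp threshold at $\ell(d)$. The threshold is the same for single gradients as for batches of superpolynomial size. Theorems 1(C) and 2(B) give the count $\tilde\Theta(d)$ for value queries. Finally, Theorems 1(D) and 2 show that $\alpha(\Lambda)$ is optimal for every $\Lambda$, and that access to all points above $\mathcal K$ does not improve it.

## 5 Conclusion

The gap between $1/2$ and $1-1/e$ survives any constant number of infeasible gradients. It begins to close at $\log d/\log\log d$ of them, and it closes up to $\epsilon$ after a constant multiple of that number. If the restriction is on scale instead of number, each missing interval of scales has the explicit cost given by (3).

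**Limitations:** The algorithms use exact oracles, and we have not analyzed the numerical precision needed for their convex programs. The threshold is asymptotic, and its lower-order terms decay slowly. We do not determine the optimal coefficient for $C\ell(d)$ queries with a fixed $C>1$. The two bounds for value queries differ by a factor of $\log^2d$.

## Appendix A: Proofs of the Lemmas

**Proof of Lemma 1.** Let $\mathcal K'=(1-\xi)\mathcal K+\xi c\subseteq\mathcal K$ and $v^*=(1-\xi)z^*+\xi c$. For $v\in\mathcal K'$, put $w=x+\gamma v$ and $g=\nabla F(w)$. Then

$$\langle g,v^*\rangle\ge(1-\xi)(\mathrm{OPT}-F(w)),\qquad\langle g,\gamma v\rangle\le F(w)-F(x).$$

Therefore

$$\langle\gamma g,v^*-v\rangle\ge(1+\gamma)(\mathrm{OPT}-F(w))-(\mathrm{OPT}-F(x))-\xi\,\mathrm{OPT}.\tag{7}$$

Projected online gradient ascent on a set of diameter $D$, with reward vectors of norm at most $G$, has average regret at most $DG/\sqrt n$ after $n$ steps (Zinkevich, 2003). Run it on $\mathcal K'$ with the linear rewards $\langle\gamma g,\cdot\rangle$, in the coordinates $v_i/b_i$.

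In these coordinates $D\le\sqrt d$. Since $w\ge\gamma\xi c$, inequality (4) gives $G\le d^{3/2}F(c)/\xi$. For $n=\lceil d^4/\xi^4\rceil$, the average of the left side of (7) is thus at most $\xi F(c)\le\xi\,\mathrm{OPT}$. The best queried point satisfies the claim. ∎

**Proof of Lemma 2.** For $a=(i,j)$, define

$$y^x_a=(\Delta z^*)_a\cdot\operatorname{Leb}\{\lambda\in[0,1]:\ \lambda z_i^*>x_i,\ a\in A^-(x\vee\lambda z^*)\}.$$

Both conditions on $\lambda$ become stricter as $x$ increases, which proves (a). Also, $y^x$ vanishes outside $A^-(x)$.

Let $R(x)=F(x\vee z^*)-F(x)$, so that $\mathrm{OPT}-F(x)\le R(x)\le\mathrm{OPT}$. Integrating along the path $x\vee\lambda z^*$ gives

$$R(x)=\int_0^1\sum_iz_i^*\,\mathbf 1[\lambda z_i^*>x_i]\,\partial_iF(x\vee\lambda z^*)\,d\lambda .$$

The mass $|y^x|$ is the same integral with each number $\phi=b_i\partial_iF(x\vee\lambda z^*)$ replaced by the largest height not exceeding $(\phi-\theta_1)_+$. By (4), $\phi\le\theta_J$. This height therefore lies between $(1-\xi)\phi-2\theta_1$ and $\phi$. Since $2\theta_1\sum_iz_i^*/b_i\le\xi F(c)$, we obtain

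$$R(x)-2\xi\,\mathrm{OPT}\le|y^x|\le R(x).$$

This proves (b).

For (c), recall that $y^{x'}\le y^x$ and that $y^{x'}$ is supported on $A_{x'}$. The mass in question is at most

$$|y^x|-|y^{x'}|\le R(x)-R(x')+2\xi\,\mathrm{OPT}\le F(x')-F(x)+2\xi\,\mathrm{OPT}.\qquad∎$$

**Proof of Lemma 3.** Telescoping the heights shows that $(\Delta u)(A^+(y))\le\langle\nabla F(y),u\rangle$ for every point $y$ and every $u\ge0$.

Let $u=v'\wedge Wv$ and $x_1=x+hu$. Then $x_1\le w$ and $x_1\le z'$, so $A^+(x_1)\supseteq A_w\cup A_{z'}$. Likewise $A^+(x+hv')\supseteq A_{z'}$. By (1),

$$F(x_1)-F(x)\ge h\,(\Delta u)(A_w\cup A_{z'}),\qquad F(x+hv')-F(x_1)\ge h\,(\Delta(v'-u))(A_{z'}).$$

Adding these inequalities proves the first claim. The second follows from it, since we may always take $z'=x+hv'$. ∎

**Proof of Lemma 4.** Write $\mathrm{KL}(P'\|P)$ as the sum of the non-negative terms $P'_a\log(P'_a/P_a)-P'_a+P_a$. On $S=\{a:P'_a>WP_a\}$, each term is at least $P'_a(\log W-1)$. Finally,

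$$P'(S)\ge\sum_a(P'_a-WP_a)_+=1-\operatorname{ov}(P',P).\qquad∎$$

## Appendix B: Proof of Theorem 1(A)

Write $x_0=\xi c$. Throughout the run, $x\ge x_0$ and $x\in t\mathcal K$. At the start of any round, $t\le\xi+s$, so $t+s\le3s$. In particular, every point $z'$ in line 3(b) is feasible.

**Number of queries.** We have $0\le\Phi\le(1+s)\log N$, and the maximum of $\Phi$ over $\mathcal C$ never increases. Apply (2) to the distributions $(P,sQ)/(1+s)$ on two disjoint copies of the cells. For a leader $(P,Q,v)$ and any later leader $(P',Q',v')$, this gives

$$\Phi(P,Q)-\Phi(P',Q')\ge\mathrm{KL}(P'\|P)+s\,\mathrm{KL}(Q'\|Q).\tag{8}$$

A cut in line 3(b) moves the leader's second distribution by at least $s$ in total variation, unless it empties $\mathcal C$. By (8) and Pinsker's inequality, it lowers $\Phi$ by at least $2s^3$. There are therefore $O(s^{-3}\log N)$ such cuts in total.

By (8) and Lemma 4, an idle round lowers $\Phi$ by at least $(1-40s)(\log W-1)$. At most $W$ rounds take a step, and at most one round is interrupted. The only queries that can be infeasible are $x_0$ and one probe per round. By (6), their number is at most

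$$2+W+\frac{(1+s)\log N}{(1-40s)(\log W-1)}=\Big(\frac{1+0.01\delta}{1-0.4\delta}+o(1)\Big)\ell(d).$$

Since $(1+\delta)(1-0.4\delta)\ge1+0.2\delta$, this is at most $(1+\delta)\ell(d)$ for large $d$.

**Normalization.** Note that $\xi=\delta^2/20000$ and $\xi\le s/200$. Suppose, for a contradiction, that every feasible point queried has value less than $(\frac12+\xi)\mathrm{OPT}$. By Lemma 1, $F(\bar z)=\frac12\ge(\frac12-2\xi)\mathrm{OPT}$. Hence

$$1-2\xi\le\mathrm{OPT}\le1+5\xi,$$

and every feasible point queried has value at most $\frac12+4\xi$.

**The set $\mathcal C$ is never empty.** If line 2 is reached, then $F(x_0)<3s$. Put $z_0=x_0+(1-3s)\bar z$. Every point $z'$ in line 3(b) dominates $z_0$, and

$$\tfrac12-\tfrac32s\le F(z_0)\le\tfrac12+3s .$$

By Lemma 2(b), $|y^{x_0}|\ge1-4s$ and $|y^{z_0}|\ge\frac12-4s=\mu$. Define

$$Q^*=\frac{y^{z_0}}{|y^{z_0}|},\qquad P^*=\frac{y^{x_0}-\mu Q^*}{|y^{x_0}|-\mu}.$$

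By Lemma 2(a), $\mu Q^*\le y^{z_0}\le y^{x_0}$, so $P^*$ is a distribution. Its denominator is at least $\frac12\ge\mu$. Therefore $\mu(P^*+Q^*)\le y^{x_0}\le\Delta z^*$, and $(P^*,Q^*,z^*)$ belongs to the initial set $\mathcal C$.

A cut in line 3(a) is made only when $F(w)<3s$. Lemma 2(c), applied to $x_0\le w$, then gives

$$1-P^*(A_w)\le2(3s+3\xi)\le8s.$$

For a cut in line 3(b), the same lemma applied to $z_0\le z'$ gives

$$1-Q^*(A_{z'})\le\frac{4\xi+\frac32s+3\xi}{\mu}\le8s.$$

So $(P^*,Q^*,z^*)$ survives every cut, and the run reaches line 4.

**Gain of a step.** In a round that takes a step, $\Delta v\ge\mu P$ and $\Delta v'\ge\mu(P'+Q')$. We also have $P'(A_w)\ge1-8s$, $Q'(A_{z'})\ge1-9s$ and $z'\ge x+hv'$. Lemma 3 gives

$$\begin{aligned}\frac{F(x+hv')-F(x)}h&\ge\mu\Big(Q'(A_{z'})+\sum_{a\in A_w}\min\{P'_a,WP_a\}\Big)\\&\ge\mu\big(1-9s+\operatorname{ov}(P',P)-8s\big)\\&\ge(\tfrac12-4s)(1+23s)\ \ge\ \tfrac12+6s.\end{aligned}$$

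**Completing the proof.** If line 4 is reached after $W$ steps, then $t=s+\xi$ and $F(x)\ge s/2+6s^2$. Otherwise $t\le3s$ and $F(x)\ge3s$. In both cases $F(x)-t/2\ge5.75s^2$, and hence

$$F(x)-t\,\mathrm{OPT}/2\ge5.75s^2-7.5s\xi\ge10\xi .$$

By (5), line 4 queries a feasible point of value at least

$$\tfrac12\mathrm{OPT}+5\xi-2\xi\,\mathrm{OPT}\ge(\tfrac12+\xi)\mathrm{OPT}.$$

This is the desired contradiction. ∎

## Appendix C: Proof of Theorem 1(B)–(D)

**One run of variant (B).** There are at most $1/s$ long steps and $W/s$ short steps. By (2) and Lemma 4, there are at most $\log N/(s(\log W-1))$ idle rounds. A run therefore makes $O(\ell(d)/s)$ queries, whatever the target.

Suppose now that $M\le\mathrm{OPT}$, so that $\mathrm{OPT}\ge1$ after rescaling. Write $x_0=sc$, and assume that the run passes line 1. Lemma 2(b) gives $|y^{x_0}|\ge\mu\,\mathrm{OPT}$. Thus $P^*=y^{x_0}/|y^{x_0}|$ satisfies

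$$\mu P^*\le y^{x_0}/\mathrm{OPT}\le\Delta z^*.$$

By Lemma 2(c), every probe $w$ satisfies

$$\mu P^*(A_w)\ge\mu-\big(F(w)-F(x_0)\big)-2s=1-F(w)-4s.$$

Hence $(P^*,z^*)$ survives all cuts.

At a short step we have $F(w)<F(x)+s$, so Lemma 3 gives

$$\frac{F(x+hv')-F(x)}h\ge\mu P'(A_w)-\mu\big(1-\operatorname{ov}(P',P)\big)\ge1-6s-F(x).$$

A long step gains at least $1$ per unit of length, so it obeys the same bound. Each step of length $\gamma\in\{h,s\}$ therefore multiplies $(1-6s-F(x))_+$ by at most $e^{-\gamma}$. The total length exceeds $1-2s$, so the output has value at least

$$1-6s-e^{-1+2s}\ge1-1/e-8s.$$

This bound also holds if the run stops in line 1.

**Part (B).** Take $s=\epsilon/10$. Call a target $M$ *met* once we have found a feasible point of value at least $(1-1/e-8s)M$. Whether a run meets its target can be checked with one feasible query. We have shown that it does so whenever $M\le\mathrm{OPT}$.

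Lemma 1 with $\xi=1/12$ uses only feasible queries to find $\bar z$ with $F(\bar z)\le\mathrm{OPT}\le3F(\bar z)$. Bisect the interval $[F(\bar z),3F(\bar z)]$ on the logarithmic scale, keeping a met target as its lower end and an upper bound on $\mathrm{OPT}$ as its upper end. After $O(\log(1/s))$ runs, the lower end is at least $(1-s)\mathrm{OPT}$. The corresponding point has value at least $(1-1/e-\epsilon)\mathrm{OPT}$.

**Part (C).** A one-sided difference quotient with step $r\le\min\{1/2,\theta_1/(2L)\}$, taken inside the cube, is within $Lr$ of $\partial_iF(w)$. Subtracting $Lr$ gives an estimate $\hat g_i\in[\partial_iF(w)-\theta_1,\partial_iF(w)]$. Since $b_i\le1$, the set $A_w=\{(i,j):b_i\hat g_i\ge\theta_j\}$ lies between $A^-(w)$ and $A^+(w)$.

Each probe thus costs $d+1$ value queries. Start the bisection from $[F(c),dF(c)]$, which takes $O(\log\log d)$ runs for large $d$. The total is $O(\epsilon^{-1}d\log d)$.

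**Part (D).** Let $n=\lceil2/\epsilon\rceil$. List the set $\Lambda_n=\{\Lambda^+(j/n):1\le j\le n\}$ as $\tau_1<\dots<\tau_m=1$, and put $\tau_0=0$. For $y\in(\frac{j-1}n,\frac jn]$,

$$\Lambda^+(\tfrac{j-1}n)\le\Lambda^+(y)\le\Lambda_n^+(y)\le\Lambda^+(\tfrac jn).$$

Telescoping gives $\int_0^1(\Lambda_n^+-\Lambda^+)\le1/n$. Hence $\alpha(\Lambda_n)\ge\alpha(\Lambda)-\epsilon/2$.

Starting from $x_0=0$, let $x_j=\mathsf{Ascent}(x_{j-1},\tau_j-\tau_{j-1})$ with $\xi=\epsilon/(4n)$. The $j$-th call queries only $\tau_j\mathcal K$. By Lemma 1,

$$\mathrm{OPT}-F(x_m)\le\Big(\prod_{j=1}^m\frac1{1+\tau_j-\tau_{j-1}}+\frac\epsilon2\Big)\mathrm{OPT}=\Big(1-\alpha(\Lambda_n)+\frac\epsilon2\Big)\mathrm{OPT}.\qquad∎$$

## Appendix D: Proof of Theorem 2

### D.1 A family of objectives

Fix $\beta\in(0,1/4)$, to be chosen small at the end, and put $\bar t=1+\log(1/\beta)$. Define

$$\zeta(x)=\begin{cases}e^{-x},&0\le x\le\beta,\\ e^{-\beta}(1+\beta-x),&\beta\le x\le1,\\ \beta e^{-\beta}e^{-(x-1)/\beta},&x\ge1.\end{cases}$$

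This function is positive, decreasing, convex and continuously differentiable, and it satisfies $-\zeta'\ge\zeta$.

Let $\Lambda_\beta=(\Lambda\cup[1,\infty))+[-\beta,\beta]$, and define

$$\psi(y)=\min_{\tau\in\Lambda_\beta}\max\Big\{\tau-y,\frac{y-\tau}\beta\Big\},\qquad\rho(y)=\exp\Big(-\int_0^y\frac{dr}{1+\psi(r)}\Big).$$

The function $\psi$ is non-negative and Lipschitz. It vanishes on $\Lambda_\beta$, and $\psi'\ge-1$ almost everywhere. We have $-\rho'=\rho/(1+\psi)\le\rho$. The logarithmic derivative of $-\rho'$ is $-(1+\psi')/(1+\psi)\le0$, so $\rho$ is convex.

As $\beta\to0$, we have $\psi(y)\to\Lambda^+(y)-y$ for every $y\in[0,1]$. Dominated convergence gives

$$1-\rho(1)\to\alpha(\Lambda).\tag{9}$$

Let $\kappa:[0,1]\to[0,1]$ be concave and non-decreasing with Lipschitz derivative, equal to the identity on $[0,1-2\beta]$ and constant on $[1-\beta,1]$.

For an integer $k$, write $t(z)=|z|/k$ and let $\mathcal K=\{z\in[0,1]^d:t(z)=1\}$. Every free query has $t(z)\in\Lambda\cup[1,\infty)$.

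Call a continuously differentiable function $u$ on the cube *admissible* if it is DR-submodular, $u(0)=0$ and $0\le\partial_iu\le1/k$ for all $i$. Define

$$F_u(z)=\kappa\Big(1-\zeta\big(u(z)\big)\,\rho\big(t(z)-u(z)\big)\Big).$$

The choice $u\equiv0$ gives the reference function $F_0$, which depends only on $t$.

**Lemma 5.** For every admissible $u$, the following hold.

- (a) $F_u$ satisfies Assumption 1.
- (b) If $t(z)>\bar t$, then $F_u\equiv\kappa(1)$ near $z$.
- (c) If $t(z)\in\Lambda\cup[1,\infty)$ and $u(z)<\beta$, then $F_u=F_0$ near $z$.
- (d) If $u(z)\ge1-\beta$, then $F_u(z)\ge1-2\beta$.

*Proof.* (a) Let $g(x,y)=1-\zeta(x)\rho(y)$. Its partial derivatives $g_x=-\zeta'\rho$ and $g_y=-\zeta\rho'$ are non-negative and non-increasing in both arguments. Moreover, $g_x\ge\zeta\rho\ge g_y$. With $\lambda_i=k\,\partial_iu\in[0,1]$,

$$k\,\partial_i\big[g(u,t-u)\big]=\lambda_ig_x+(1-\lambda_i)g_y .$$

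As $z$ increases, neither $u$ nor $t-u$ decreases, so $g_x$ and $g_y$ do not increase. The weight $\lambda_i$ on the larger of the two does not increase either. Hence $g(u,t-u)$ is monotone and DR-submodular. Composition with the concave non-decreasing function $\kappa$ preserves both properties.

(b) We have $\zeta(x)\le e^{-x}$ and $\rho(y)\le e^{1-y}$. Thus $g\ge1-e^{1-t}>1-\beta$ near $z$.

(c) At all points near $z$, we have $u<\beta$ and $[t-u,t]\subseteq\Lambda_\beta$. Thus $\zeta(u)=e^{-u}$ and $\rho(t)=e^{-u}\rho(t-u)$.

(d) This follows from $\zeta(1-\beta)\le2\beta$ and $\rho\le1$. ∎

In both parts below, we give a distribution over admissible $u$ for which $\mathrm{OPT}\ge1-2\beta$. We show that any deterministic algorithm within the budget outputs a point of value at most $1-\rho(1)$ with probability $1-o(1)$, uniformly over such algorithms.

This suffices. Since $F_u\le1$, averaging over the random bits of a randomized algorithm yields a fixed instance with ratio at most $(1-\rho(1)+o(1))/(1-2\beta)$. By (9), this is at most $\alpha(\Lambda)+\epsilon$ for small $\beta$ and large $d$. The smoothness claim holds because $\zeta',\rho',\kappa'$ have Lipschitz constants independent of $d$, and each $u$ below has a gradient with Lipschitz constant polynomial in $d$.

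We use the following Chernoff bound, which is valid for sampling without replacement (Hoeffding, 1963). If $z\in[0,1]^d$, if $S$ is a uniform subset of prescribed size of a given set of coordinates, and if $\mathbb E\,z(S)\le m$, then

$$\Pr[z(S)\ge2m]\le e^{-m/3}.\tag{10}$$

All simulated runs below are cut off at the algorithm's budget.

### D.2 Proof of part (A)

Let

$$q=\lfloor(1-\delta)\ell(d)\rfloor,\qquad\eta=\frac\beta{2(q+1)},\qquad B=\lceil2\bar t/\eta\rceil,\qquad k=\lfloor d/B^{q+1}\rfloor.$$

For large $d$ we have $B\le\log d$. Hence $B^{q+1}\le d^{1-\delta}\log d$ and $k\ge d^\delta/(2\log d)$.

Draw a uniformly random chain

$$[d]=S_0\supset S_1\supset\dots\supset S_{q+1},$$

in which $S_r$ has $kB^{q+1-r}$ elements for $r\ge1$. Let $\omega(0)=0$, and let $\omega'$ equal $1$ on $[0,\eta]$, decrease linearly to $0$ on $[\eta,2\eta]$ and vanish afterwards. Then $\omega\le2\eta$. For $1\le r\le q+1$, put

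$$u_r(z)=\sum_{j=1}^{r-1}\omega\Big(\frac{z(S_j\setminus S_{j+1})}k\Big)+\frac{z(S_r)}k .$$

Each $u_r$ is admissible and depends only on $S_1,\dots,S_r$. The objective is $F_u$ with $u=u_{q+1}$. The indicator of $S_{q+1}$ is feasible and has $u=1$, so $\mathrm{OPT}\ge1-2\beta$ by Lemma 5(d).

Since $\omega$ is the identity on $[0,\eta]$,

$$z(S_r)<\eta k\quad\Longrightarrow\quad u=u_r\text{ near }z,\ \text{ and }\ u(z)<2\eta(q+1)=\beta.\tag{11}$$

Consider a simulated run in which the $r$-th batch is answered using $F_{u_r}$, and all queries outside batches, which are free, are answered using $F_0$. Let *phase $r$* consist of the points chosen after exactly $r-1$ batches have been answered. It includes the points of the $r$-th batch, and the output if it is chosen at that stage. There are at most $q+1$ phases.

Call a point $z$ of phase $r$ *bad* if $t(z)\le\bar t$ and $z(S_r)\ge\eta k$. The points of phase $r$ are determined by $S_1,\dots,S_{r-1}$. Given these sets, $S_r$ is a uniform subset of $S_{r-1}$ of density at most $1/B$. If $t(z)\le\bar t$, the conditional mean of $z(S_r)$ is therefore at most $k\bar t/B\le\eta k/2$. By (10), the probability that some point is bad is at most

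$$(q+1)\big(e^{d^{\delta/2}}+1\big)e^{-\eta k/6}=o(1).$$

Suppose no point is bad. By (11) and Lemma 5(b), each batch receives the same answers as it would from $F_u$. By (11) and Lemma 5(b,c), so does every other query. The real and simulated runs thus coincide, by induction on the queries. The output has $t=1$ and $u<\beta$, so its value is $\kappa(1-\rho(1))\le1-\rho(1)$. ∎

### D.3 Proof of part (B)

Let $\nu=\beta/(8\bar t)$, $k=\lfloor\nu d\rfloor$ and $\sigma=\nu/(2\sqrt{\log d})$. Draw a uniform $k$-subset $S\subseteq[d]$ and an independent standard Gaussian vector $Z$. Put

$$p=\nu\mathbf 1+(1-2\nu)\mathbf 1_S+\sigma Z,\qquad u(z)=\langle p,z\rangle/k.$$

The event $\mathcal E=\{\|\sigma Z\|_\infty\le\nu\}$ has probability at least $1-2/d$. On $\mathcal E$, the function $u$ is admissible and $u(\mathbf 1_S)\ge1-\beta$, so $\mathrm{OPT}\ge1-2\beta$. Our distribution of instances is that of $F_u$ conditioned on $\mathcal E$.

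Call $z$ *bad* if $t(z)\le\bar t$ and $z(S)\ge\beta k/2$. By (10), a fixed point is bad with probability at most $e^{-\beta k/12}$. On $\mathcal E$, a point with $t(z)\le\bar t$ that is not bad satisfies

$$u(z)\le2\nu\bar t+z(S)/k<\beta.$$

Without conditioning on $\mathcal E$, simulate the algorithm as follows. Answer free queries using $F_0$. For each of the at most $n=o(d/\log d)$ other queries, observe $\langle p,z\rangle$ and answer with the formula for $F_u(z)$, or with $0$ if that formula is undefined.

By Gram–Schmidt, these observations are determined by

$$Y_j=\langle p-\nu\mathbf 1,f_j\rangle=(1-2\nu)\langle\mathbf 1_S,f_j\rangle+\sigma\langle Z,f_j\rangle\qquad(1\le j\le n).$$

Here the $f_j$ are orthonormal, padded to $n$ vectors if necessary, and $f_j$ depends only on $Y_1,\dots,Y_{j-1}$. Given $S$ and the earlier observations, $\langle Z,f_j\rangle$ is standard Gaussian. The first term of $Y_j$ has absolute value at most $\sqrt k$. Since a Gaussian maximizes entropy for a given second moment, the chain rule gives

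$$I(S;Y)\le\frac n2\log\Big(1+\frac k{\sigma^2}\Big)=o(d).$$

The free queries and the output form a list of at most $m=e^{o(d)}$ points determined by $Y$. If $S$ were independent of $Y$, the list would contain a bad point with probability at most $me^{-\beta k/12}$. Applying the data-processing inequality to the indicator of this event gives

$$\Pr[\text{the list contains a bad point}]\le\frac{I(S;Y)+\log2}{\beta k/12-\log m}=o(1).$$

This probability remains $o(1)$ after conditioning on $\mathcal E$. If $\mathcal E$ holds and the list has no bad point, Lemma 5(b,c) shows that the real and simulated runs coincide and that the output has value at most $1-\rho(1)$. ∎
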